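\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The $\ell_0$-K-Means Algorithm Cannot Pass\\ the Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse k-means is computed by clustering on all features and then alternating between ranking the features and clustering on the best ones. For $n$ samples, $p$ features and $p^*$ relevant features, Chang, Wang, Li and Xu established feature selection consistency of the $\ell_0$ version of this algorithm under the condition $p\le np^*$, and left open how far the condition can be relaxed. The objective function tolerates every polynomial dimension, so one may hope that the iteration repairs a poor start.

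We show that it does not. For two Gaussian clusters with means $\pm\mu$ on the relevant features, the limit is $p=\mu^4np^{*2}$, the dimension at which ordinary principal component analysis fails. For smaller $p$, the algorithm with a spectral start selects exactly the relevant features. For larger $p$, with $p^*$ any fixed power of $n$, it selects none of them and clusters no better than chance. This holds for every start computed from the Gram matrix, even when each k-means step is solved exactly. The result follows from a lower bound for all methods that know the Gram matrix and read the top-ranked features of partitions of their choice. Beyond $16$ times the limit, such methods need polynomially many rounds to meet a single relevant feature.
\end{abstract}

\section{Introduction}
When few features carry the cluster structure of a data set, the other features can drown it. The sparse k-means of Witten and Tibshirani~\cite{WT} responds by maximizing a weighted between-cluster sum of squares (BCSS) over partitions and feature weights. Chang, Wang, Li and Xu~\cite{CWLX} introduced a version with weights in $\{0,1\}$, the $\ell_0$-k-means, and related proposals appear in~\cite{AP,ZLX}. The $\ell_0$-k-means algorithm runs k-means on all features, keeps the $s$ features of largest BCSS, runs k-means on these, and repeats.

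Theorem 5 of~\cite{CWLX} states that this algorithm is feature selection consistent in a Gaussian mixture. Its main restriction is $p\le np^*$, where $n$, $p$ and $p^*$ count the samples, the features and the relevant features. The authors remark that the restriction may be unnecessary, and suggest that $p=O(n^2p^*)$ is needed for the first partition to be accurate. Their guarantee comes from the first pass of the algorithm. It leaves open whether later passes can succeed after the first has failed.

Later work has approached this question from several sides. The statistical and computational limits of sparse clustering are studied in~\cite{ASW,VA,LWB}, and the global optimum of sparse k-means in~\cite{KL}. Exact k-means on all features is accurate when $p\ll np^{*2}$~\cite{EGV}. Liu, Lu, Zhu and Zhao~\cite{LLZZ} show, under a condition of the same order, that spectral clustering followed by one selection step finds the relevant features. In the other direction, principal components lose the signal at a sharp threshold of order $np^{*2}$~\cite{Feldman}, and second moment arguments show that for two symmetric clusters no rotation invariant method does better~\cite{Banks,Perry}. There are also lower bounds for iterative methods: for first order methods with a bounded number of steps and $p\asymp n$~\cite{CMW}, for matrix--vector queries with a dense spike~\cite{SER}, and for Lloyd's heuristic in high dimension~\cite{Lederman}.

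These results do not decide what the alternation does, for two reasons. First, the ranking step is very sensitive. A partition that is independent of the noise, and whose correlation with the labels is a large multiple of $\sqrt{\log p/n}$, already ranks all relevant features first. So it is not enough to know that the first partition has correlation $o(1)$. Second, the first partition is a discontinuous function of all the data, and the later rounds reuse those data in a way that is not rotation invariant. Hardness of the problem is of no help either, since in the model of~\cite{CWLX} the relevant features can be found by sorting the sample variances.

In this paper we determine the limit for two symmetric clusters. Our main result, Theorem~\ref{thm:lower}, says that past the spectral threshold no method that combines the Gram matrix with top-ranked features meets a relevant feature in $o(\log n)$ rounds. A constant factor further out, the same holds for $n^c$ rounds. Theorem~\ref{thm:fail} shows that the $\ell_0$-k-means algorithm stops within this time, and therefore outputs noise features only. To our knowledge both results are new. The matching positive result, Theorem~\ref{thm:upper}, uses known techniques and is included to show that the threshold is exact.

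Section~\ref{sec:main} describes the model and states the theorems. Section~\ref{sec:conc} summarizes them and lists what remains open. The proofs are in Section~\ref{sec:proofs}.

\section{The Dimension Limit of $\ell_0$-K-Means}\label{sec:main}
\subsection{Model and Notation}
We use the model of~\cite{CWLX} with two equally likely clusters. The data matrix is
\begin{equation}\label{model}
X=\mu\,z\one_{S^*}^\top+E\in\R^{n\times p},
\end{equation}
where $\mu>0$ is fixed, the label vector $z$ is uniform on $\{\pm1\}^n$, $S^*$ is the set of the $p^*$ relevant features, and $E$ is an independent matrix of i.i.d.\ $\cN(0,1)$ entries. We write $X_j$ for a column, $X_S$ for a block of columns, and $G=XX^\top$ for the Gram matrix. Throughout, $n\to\infty$ and
\begin{equation}\label{growth}
n^{1+\nu_0}\le p\le n^{\nu_1}\qquad\text{for some fixed }\nu_0,\nu_1>0 .
\end{equation}
The governing parameter is
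\[
\lambda=\mu^2p^*\sqrt{n/p},\qquad\text{so that}\qquad \lambda<1\iff p>\mu^4np^{*2}.
\]
``W.h.p.'' means with probability tending to one, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes constants that do not depend on $n$.

A partition $\cC=\{C_1,C_2\}$ into groups of sizes $n_1,n_2\ge1$ has the unit \emph{contrast vector} $u=\sqrt{n_1n_2/n}\,(\one_{C_1}/n_1-\one_{C_2}/n_2)$. The BCSS of feature $j$ is $a_j(\cC)=(u^\top X_j)^2$, and we call $|u^\top X_j|$ its \emph{score}. The $\ell_0$-k-means problem is
\begin{equation}\label{objective}
\max_{\cC,\ |S|=s}\ \sum_{j\in S}a_j(\cC).
\end{equation}
As in~\cite{CWLX}, the error clustering rate $ECR$ is one minus the purity. If $\bar z_1,\bar z_2,\bar z$ are the means of $z$ over $C_1$, $C_2$ and all samples, then
\[
ECR(\cC)=\frac12-\frac12\sum_k\frac{n_k}{n}|\bar z_k|,\qquad
\sum_k\frac{n_k}{n}\bar z_k^2=\frac{\ip uz^2}{n}+\bar z^2 .
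\]
Thus $ECR\to0$ if $\ip uz^2/n\to1$, and $ECR\to1/2$, the rate of random guessing, if $\ip uz^2/n\to0$.

\subsection{The Algorithm and Alternating Schemes}
\begin{definition}
A random object is \emph{blind} if it is a measurable function of $G$ and of a random seed $\omega$ that is independent of $(z,X)$.
\end{definition}
Every clustering computed from Euclidean distances or inner products between samples is blind, whatever its running time. The \emph{$\ell_0$-k-means algorithm} with a blind start $\cC_1$ performs the following for $t=1,2,\dots$
\begin{itemize}
\item[(i)] Let $S_t$ consist of the $s$ features with the largest $a_j(\cC_t)$.
\item[(ii)] If $t\ge2$ and $|S_t\triangle S_{t-1}|<10^{-4}s$, stop and output $(\cC_t,S_t)$.
\item[(iii)] Let $\cC_{t+1}$ maximize $\sum_{j\in S_t}a_j(\cC)$.
\end{itemize}
Ties are broken by a fixed ordering. Algorithm 1 of~\cite{CWLX}, including its stopping rule, is the case of the \emph{k-means start}, in which $\cC_1$ maximizes $\sum_{j\le p}a_j(\cC)$. As in the analysis there, the k-means steps are exact. The \emph{spectral start} splits the samples by the signs of the leading eigenvector of $G$.

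Our lower bound covers a much larger class.
\begin{definition}\label{def:scheme}
An \emph{alternating scheme of size $s$} produces unit vectors $u_1,u_2,\ldots\in\R^n$ and sets $S_1,S_2,\dots$ as follows. The set $S_t$ consists of the $s$ features with the largest scores $|u_t^\top X_j|$. The vector $u_t$ is an arbitrary measurable function of $G$, a seed $\omega$, and the indexed columns $(j,X_j)$ with $j\in S_1\cup\dots\cup S_{t-1}$.
\end{definition}
A scheme may use any clustering subroutine, weight the selected features, remember earlier rounds, and restart at will. It may also try any sparsity level below $s$. In particular, the $\ell_1$-k-means iteration of~\cite{WT} is such a scheme for as long as it keeps fewer than $s$ nonzero weights.

\subsection{Theoretical Analysis}
We begin with what can be achieved.
\begin{theorem}[Consistency]\label{thm:upper}
Assume (\ref{model}) and (\ref{growth}), and let $s=p^*$.
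\begin{itemize}
\item[(I)] If $p^*\to\infty$, then w.h.p.\ every maximizer of (\ref{objective}) has $S=S^*$ and $ECR=o(1)$.
\item[(II)] If $\liminf\lambda>2\sqrt{\log2}$, then w.h.p.\ the algorithm with the k-means start outputs $S^*$ and a partition with $ECR=o(1)$.
\item[(III)] If $\liminf\lambda>1$, the same holds with the spectral start.
\end{itemize}
\end{theorem}
The main result shows that alternation cannot go further.
\begin{theorem}[Lower Bound]\label{thm:lower}
Assume (\ref{model}), (\ref{growth}) and $\limsup\lambda<1$. There is $c>0$, depending only on $\mu,\nu_0,\nu_1$ and $\limsup\lambda$, with the following property. Suppose that
\begin{itemize}
\item[(I)] $T=o(\log n)$, or
\item[(II)] $\limsup\lambda<1/4$ and $T\le n^c$.
\end{itemize}
Then every alternating scheme of size $s\le n^cp^*$ satisfies
\[
\PP\Big(S_t\cap S^*=\emptyset\ \text{ and }\ |\ip{u_t}z|\le\sqrt{\log n}\ \text{ for all }t\le T\Big)\to1 .
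\]
\end{theorem}
To apply this to the $\ell_0$-k-means algorithm, which has no cap on its number of rounds, we bound the time at which it stops.
\begin{theorem}[Inconsistency]\label{thm:fail}
Assume (\ref{model}), (\ref{growth}), $\limsup\lambda<1$, and one of the following:
\begin{itemize}
\item[(a)] $3\le p^*=o(n/\log n)$;
\item[(b)] $\liminf p^*/n>0$;
\item[(c)] $p^*\log n/n\to\infty$ and $\limsup\lambda<1/4$.
\end{itemize}
Then for every blind start, w.h.p.\ the $\ell_0$-k-means algorithm with $s=p^*$ outputs a set that contains no relevant feature and a partition with $ECR=1/2-o(1)$.
\end{theorem}
Some comments are in order.
\begin{itemize}
\item Cases (a) and (b) cover $p^*=\lceil n^\alpha\rceil$ for every $\alpha>0$. In this model the condition $p\le np^*$ of~\cite{CWLX} can therefore be replaced by $p\le0.36\,\mu^4np^{*2}$. With the spectral start it can be replaced by $p\le(1-\epsilon)\mu^4np^{*2}$. No blind start reaches $(1+\epsilon)\mu^4np^{*2}$.
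\item The condition $p=O(n^2p^*)$ discussed in~\cite{CWLX} is not the boundary. It is unnecessary for $\alpha>1$ and insufficient for $\alpha<1$.
\item The failure is that of the iteration. Take $\mu=1$, $p^*=\lceil\sqrt n\rceil$ and $p=2n^2$. The maximizer of (\ref{objective}) consists of all the relevant features, while the algorithm returns none.
\item The number of rounds in Theorem~\ref{thm:lower} (II) cannot be made superpolynomial. By the binomial tail, a uniformly random partition has $|\ip uz|\ge5\mu^{-1}\sqrt{\log p}$ with probability at least $n^{-C}$. For the first such partition in a sequence of random restarts, w.h.p.\ $\max_j|u^\top E_j|\le2\sqrt{\log p}$, and then its top $p^*$ features are $S^*$.
\end{itemize}

The proof of Theorem~\ref{thm:lower} has two parts. We first show that a blind unit vector has inner product $O_{\PP}(1)$ with $z$. The vectors $u_2,u_3,\dots$ are not blind, because the selected noise columns contribute to $G$. We therefore alter the noise columns so that they alone account for all of $G$. This makes every $u_t$ blind, and we show that the scheme cannot notice the alteration.

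\section{Conclusion}\label{sec:conc}
We have located the dimension at which alternating sparse k-means stops working for two symmetric Gaussian clusters.
\begin{itemize}
\item The consistency theorem of~\cite{CWLX} can be improved by a factor of order $p^*$ in the dimension, and by no more.
\item With the best blind start, the output changes from all the relevant features to none at $p=\mu^4np^{*2}$. Feature selection sharpens a weak spectral signal but does not enlarge the range in which a signal is found.
\item Well past this point, a method needs polynomially many rounds or information of another kind, such as statistics of single features.
\end{itemize}
Several questions remain. For the k-means start we place the critical value of $p/(\mu^4np^{*2})$ only between $1/(4\log2)$ and $1$. Theorem~\ref{thm:fail} leaves out $n/\log n\lesssim p^*\ll n$, or just $p^*\asymp n/\log n$ when $\limsup\lambda<1/4$; Theorem~\ref{thm:lower} does hold there. We expect, but have not proved, that Theorem~\ref{thm:lower} (II) extends to all $\lambda<1$. We have not treated more than two clusters, or columns rescaled to unit variance.

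\section{Appendix: Proofs}\label{sec:proofs}
\subsection{Auxiliary Lemmas}
Write $R=X_{S^*}$ for the relevant block, $\bar R=X\one_{S^*}/p^*$ for its average column, and $W$ for the block of the $q=p-p^*$ noise columns.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a standard Gaussian matrix with at most $n$ rows and $k\in[p/2,p]$ columns. W.h.p.\ $\|ZZ^\top-kI\|\le(2+o(1))\sqrt{np}$, and $\|Z_D\|^2\le C(n+|D|\log n)$ for all sets $D$ of columns.
\end{lemma}
\begin{proof}
For $l\le k$, the singular values of an $l\times k$ standard Gaussian matrix lie within $\sqrt l+y$ of $\sqrt k$, except with probability $2e^{-y^2/2}$~\cite{DS}. Apply this to $Z$ with $y=n^{1/4}$. Apply it to each $Z_D$ or its transpose with $y=2\sqrt{|D|\log p}$, and take a union bound.
\end{proof}

\begin{lemma}\label{lem:rot}
For a unit vector $u$ write $X^\top u=(u^\top\bar R)\one_{S^*}+v(u)$. For blind unit vectors $u_1,\dots,u_m$ and a fixed set $D$ of features,
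\[
\PP\Big(\max_{t\le m,\,j\in D}|v_j(u_t)|>(1+o(1))y\Big)\le2m|D|e^{-y^2/2}+o(1).
\]
\end{lemma}
\begin{proof}
Let $O$ be orthogonal with $O\one_{S^*}=\one_{S^*}$. The map $X\mapsto XO$ preserves $G$ and the law of $X$, and sends $v(u_t)$ to $O^\top v(u_t)$. Hence $v(u_t)$ has a uniform direction in $\one_{S^*}^\perp$. Each coordinate of such a direction exceeds $y/\sqrt{p-1}$ in absolute value with probability at most $2e^{-y^2/2}$. Finally $\|v(u_t)\|\le\|E\|\le(1+o(1))\sqrt p$ w.h.p.
\end{proof}

In the rest of this subsection $\limsup\lambda<1$. By (\ref{growth}) and Lemma~\ref{lem:gauss},
\begin{equation}\label{small}
\frac{p^{*2}}p\le\frac Cn,\quad \frac{np^*}p\le Cn^{-\nu_0/2},\quad\text{and w.h.p.}\quad \|R\|_F^2\le Cnp^*,\quad \|G/p-I\|=o(1).
\end{equation}
Put $b=\mu^2p^*/p$, $\kappa=bn$ and $\beta=b/(1+\kappa)$, so that $\kappa\to0$ and $b^2np=\lambda^2$. The \emph{dense model} is $\tilde X=z\theta^\top+E$ with an independent $\theta\sim\cN(0,bI_p)$. In that model $G$ means $\tilde X\tilde X^\top$.

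Part (I) of the next lemma is modeled on the covariance bound of El Alaoui and Gaitonde~\cite{EG} for the Sherrington--Kirkpatrick model. We take from them the idea of multiplying the covariance by its predicted inverse, and estimate the product by a second moment computation. Part (II) uses the Gaussian decomposition of Bauerschmidt and Bodineau~\cite{BB}.

\begin{lemma}\label{lem:post}
In the dense model the following hold.
\begin{itemize}
\item[(I)] The matrix $\Sigma=\E[zz^\top\mid G]$ satisfies $\|\Sigma\|=O_{\PP}(1)$.
\item[(II)] If $\limsup\lambda<1/4$, then w.h.p.\ $\E[e^{\ip hz}\mid G]\le e^{C\|h\|^2}$ for all $h\in\R^n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\PP_0$ be the law of a standard Gaussian $n\times p$ matrix. Given $z$, the density of $\tilde X$ relative to $\PP_0$ is $L_z=(1+\kappa)^{-p/2}\exp(\beta z^\top Gz/2)$. The posterior of $z$ is proportional to $L_z$. Put $L=2^{-n}\sum_zL_z$.

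For independent uniform $z,z'$ let $\rho=\ip z{z'}/n$ and $\zeta=\sqrt n\rho$. Then
\[
L_zL_{z'}\,d\PP_0=m(\zeta)\,d\PP_\Omega,\qquad m(\zeta)=(1-\kappa^2\rho^2)^{-p/2},
\]
where under $\PP_\Omega$ the columns are i.i.d.\ $\cN(0,\Omega)$ with $\Omega^{-1}=I-\beta zz^\top-\beta z'z'^\top$. The matrix $\Omega$ acts as $(1+\kappa)/(1\mp\kappa\rho)$ on $z\pm z'$ and as $1$ on their orthogonal complement. Since $p\kappa^2\rho^2=\lambda^2\zeta^2$ and $\kappa\to0$, there is $\epsilon>0$ such that for large $n$
\begin{equation}\label{weight}
m(\zeta)\le e^{(1-\epsilon)\zeta^2/2},\qquad
|m(\zeta)-e^{\lambda^2\zeta^2/2}|\le Cn^{-1}\zeta^4e^{(1-\epsilon)\zeta^2/2}.
\end{equation}
By Hoeffding's inequality, $\E|\zeta|^ke^{(1-\epsilon)\zeta^2/2}=O(1)$ for each $k$. In particular $\E_0L^2=O(1)$. So events that hold w.h.p.\ under $\PP_0$ hold w.h.p.\ in the dense model, and Lemma~\ref{lem:gauss} gives
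\begin{equation}\label{edge}
\beta\|G-pI\|\le2\lambda+o(1)\quad\text{w.h.p.}
\end{equation}

(I) Let $\Psi=(1+bp)I-\beta G$. As $(b-\beta)p=\lambda^2+o(1)$, (\ref{edge}) shows that $\Psi\succeq((1-\lambda)^2-o(1))I$ w.h.p. It therefore suffices to bound $\E\|\Psi\Sigma-I\|_F=\E_0[L\|\Psi\Sigma-I\|_F]$. Since $L(\Psi\Sigma-I)=2^{-n}\sum_zL_z(\Psi zz^\top-I)$, the square of this quantity is at most
\begin{equation}\label{second}
\E_0\|L(\Psi\Sigma-I)\|_F^2=\E_{z,z'}\Big[m(\zeta)\,\E_\Omega\big[n\rho\,z^\top\Psi^2z'-z^\top\Psi z-z'^\top\Psi z'+n\big]\Big].
\end{equation}
The Wishart moments are $\E_\Omega G=p\Omega$ and $\E_\Omega G^2=p^2\Omega^2+p\Omega^2+p(\tr\Omega)\Omega$. Hence $\E_\Omega\Psi$ and $\E_\Omega\Psi^2$ act on $z\pm z'$ as $g_1(\pm\rho)$ and $g_2(\pm\rho)$, where
\[
g_1(x)=1-\frac{\lambda^2x}{1-\kappa x},\qquad
g_2(x)=g_1(x)^2+\frac{\lambda^2}{n(1-\kappa x)^2}+\frac{\lambda^2\,\tr\Omega/n}{(1+\kappa)(1-\kappa x)} .
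\]
Here $\tr\Omega/n=1+O(1/n)$. Put $\psi_i(x)=(1+x)g_i(x)$. Then $\psi_1(0)=1$ and $\psi_2'(0)=1-\lambda^2+O(1/n)$, and the first three derivatives of $\psi_1,\psi_2$ are bounded on $[-1,1]$. Using $\|z\pm z'\|^2=2n(1\pm\rho)$, we get
\begin{align*}
\E_\Omega z^\top\Psi z=\E_\Omega z'^\top\Psi z'&=\tfrac n2[\psi_1(\rho)+\psi_1(-\rho)]=n+O(n\rho^2),\\
\E_\Omega z^\top\Psi^2z'&=\tfrac n2[\psi_2(\rho)-\psi_2(-\rho)]=n(1-\lambda^2)\rho+O(|\rho|+n|\rho|^3).
\end{align*}
So the inner expectation in (\ref{second}) is $n[(1-\lambda^2)\zeta^2-1]+O(\zeta^2+\zeta^4)$. By (\ref{weight}), the quantity (\ref{second}) equals
\[
n\,\E[\zeta f(\zeta)-f'(\zeta)]+O(1),\qquad f(x)=xe^{\lambda^2x^2/2}.
\]
Now $\zeta$ is a sum of $n$ independent symmetric terms $\pm d$, where $d=n^{-1/2}$. If $\zeta'$ omits one term, then
\[
\E\,\zeta f(\zeta)=\E\frac{f(\zeta'+d)-f(\zeta'-d)}{2d},\qquad
\E f'(\zeta)=\E\frac{f'(\zeta'+d)+f'(\zeta'-d)}2 .
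\]
By the error bound for the trapezoid rule, these differ by at most $d^2\,\E\sup_{|x-\zeta'|\le d}|f'''(x)|=O(1/n)$. Thus (\ref{second}) is $O(1)$.

(II) Let $J=\beta(G-pI)+I/2$. By (\ref{edge}), w.h.p.\ $\epsilon I\preceq J\preceq(1-\epsilon)I$ for some fixed $\epsilon>0$. The posterior is proportional to $e^{z^\top Jz/2}=\E_\xi e^{\ip\xi z}$ with $\xi\sim\cN(0,J)$. Let $k(y)=\prod_ie^{-y_i^2/2}\cosh y_i$. Summing over $z$ and completing the square in $y=\xi+h$ gives
\[
\E[e^{\ip hz}\mid G]=\frac{\E_\xi\prod_i\cosh(\xi_i+h_i)}{\E_\xi\prod_i\cosh\xi_i}
=e^{h^\top(I-J)^{-1}h/2}\;\frac{\E\,k(\xi'+(I-J)^{-1}h)}{\E\,k(\xi')},
\]
where $\xi'\sim\cN(0,(J^{-1}-I)^{-1})$. The function $k$ is even and log-concave. So is its convolution with a centered Gaussian, which is therefore largest at the origin. The last fraction is thus at most one.
\end{proof}

We will take $c<\min(1/12,\nu_0/10)$, and define the level
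\[
\tau_0=\sqrt{2\log\big(p/(n^{3c}p^*)\big)} .
\]
For large $n$ we have $2\log p^*+\log n\le\tau_0^2\le2\nu_1\log n$, and hence
\begin{equation}\label{margin}
\tau_0\ge\sqrt{2\log p^*}+\sqrt{\log n/(8\nu_1)} .
\end{equation}

\begin{lemma}\label{lem:blind}
Let $c$ be small enough and let $T$ be as in Theorem~\ref{thm:lower}. Given any $2T$ blind unit vectors, w.h.p.\ each of them satisfies
\begin{equation}\label{quiet}
|\ip uz|\le\sqrt{\log n}\qquad\text{and}\qquad\|R^\top u\|_\infty<\tau_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $e=\one_{S^*}/\sqrt{p^*}$ and $X'=\|\theta\|ze^\top+E$. The total variation distance between $(z,X)$ and $(z,X')$ is at most $\sqrt n\,\E\big|\|\theta\|-\sqrt{bp}\big|\le\sqrt{2\kappa}\to0$. By rotation invariance, $(z,X'X'^\top,X'e)$ has the law of $(z,\tilde X\tilde X^\top,\tilde X\theta/\|\theta\|)$. So we may bound $\ip uz$ and $u^\top\bar R$ in the dense model, with $\bar R=\tilde X\theta/(\|\theta\|\sqrt{p^*})$.

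Fix $\gamma\in(0,1]$. If $u$ is blind, so is $u'=Gu/\|Gu\|$. W.h.p.\ all $4T$ vectors $u,u'$ have inner product at most $\gamma\sqrt{\log n}$ with $z$ in absolute value. Indeed, by Lemma~\ref{lem:post} the conditional probability of the contrary given $(G,\omega)$ is at most $4T\|\Sigma\|/(\gamma^2\log n)$ in case (I). In case (II) it is w.h.p.\ at most $8n^{c-\gamma^2/C}$, which tends to zero if $c<\gamma^2/C$.

Given $(\tilde X,z,\omega)$ we have $\theta\sim\cN(\beta\tilde X^\top z,\beta I)$. So $u^\top\tilde X\theta$ is normal with mean $\beta\|Gu\|\ip{u'}z$ and variance $\beta u^\top Gu$. W.h.p.\ $\beta\|G\|$ and $\|\theta\|^2$ are both $(1+o(1))\mu^2p^*$. Since $T\le n^c$, w.h.p.\ all our vectors satisfy $|u^\top\bar R|\le(2\mu\gamma+2\sqrt c)\sqrt{\log n}$.

In model (\ref{model}), Lemma~\ref{lem:rot} with $D=S^*$ and $y^2=2\log(n^{2c}p^*)$ gives $|v_j(u)|\le\sqrt{2\log p^*}+3\sqrt{c\log n}$ for all $j\in S^*$ and all our vectors, w.h.p. Choose $\gamma$ and then $c$ so small that $2\mu\gamma+5\sqrt c<(8\nu_1)^{-1/2}$, and use (\ref{margin}).
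\end{proof}

The \emph{noise-only run} of a scheme is the run in which it receives the true $G$, but each $S_t$ is chosen among the columns of $W$. A matrix is \emph{uniform with Gram matrix $\Gamma$} if it has the law of $\Gamma^{1/2}V$, where $V$ has Haar distributed orthonormal rows. For $r\ge-1$, let $\Q_r$ be the law under which $(z,R,G,\omega)$ has its true distribution and, given these, $W$ is uniform with Gram matrix
\[
\Gamma_r=G+rRR^\top .
\]
The true law is $\Q_{-1}$. Under $\Q_0$ we have $W=G^{1/2}V$ with $V$ independent of $(z,R,G,\omega)$. Counting $V$ as part of the seed, \emph{the whole noise-only run is blind under $\Q_0$}.

One can realize $\Q_0$ by multiplying the true noise block by $G^{1/2}\Gamma_{-1}^{-1/2}$, which has norm $1+o(1)$ by (\ref{small}). So under both $\Q_{-1}$ and $\Q_0$, w.h.p.
\begin{equation}\label{blocks}
\|W_D\|^2\le C(n+|D|\log n)\quad\text{for all }D .
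\end{equation}
The next lemma uses the conditioning argument for Haar matrices that is standard in the analysis of message passing; see, e.g.,~\cite{RSF}.

\begin{lemma}\label{lem:counts}
Let $s\le n^cp^*$ and $T\le n^c$. Under $\Q_{-1}$ and under $\Q_0$, the noise-only run has the following properties w.h.p.
\begin{itemize}
\item[(I)] In each round $t\le T$, at least $s$ scores $|u_t^\top W_j|$ reach $\tau_0+1$, and at most $n^{4c}p^*$ reach $\tau_0-1$.
\item[(II)] All scores in round $1$, and all scores outside $S_1$ in round $2$, are at most $2\sqrt{\log p}$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on $(z,R,G,\omega)$ and reveal $W^\top u_1,W_{S_1},W^\top u_2,W_{S_2},\dots$ in turn. Let $D_t=S_1\cup\dots\cup S_t$. Let $\cV_t\subset\R^q$ be spanned by $W^\top u_1,\dots,W^\top u_t$ and the coordinate vectors indexed by $D_t$. If an orthogonal $O$ fixes $\cV_{t-1}$ pointwise, then $W\mapsto WO$ changes nothing revealed in the first $t-1$ rounds. The conditional law of $W$ after those rounds is therefore invariant under such maps, while $u_t$ is already determined. So the component of $W^\top u_t$ in $\cV_{t-1}^\perp$ is zero or has a uniform direction.

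Give that direction an independent $\chi$-distributed length and add an independent standard Gaussian vector of $\cV_{t-1}$. (If the component is zero, use a fresh direction.) The result is a vector $\xi_t\sim\cN(0,I_q)$ independent of the past. Let $\Xi$ be the standard Gaussian matrix with rows $\xi_1,\dots,\xi_T$. By induction there are $d_t\in\R^T$, supported on the first $t$ coordinates, such that
\[
u_t^\top W_j=d_t^\top\Xi_j\qquad\text{for all }j\notin D_{t-1}.
\]
We have $|D_T|\le n^{2c}p^*$. Sum the squares over $j\notin D_{t-1}$. The left side gives $(1+o(1))p$ by (\ref{small}) and (\ref{blocks}). The right side gives $(1+o(1))p\|d_t\|^2$ by Lemma~\ref{lem:gauss}. So there is a deterministic $\epsilon_n\to0$ such that w.h.p.\ every $d_t$ lies in the shell $\{d:|\|d\|-1|\le\epsilon_n\}$.

Take a $1/n$-net of this shell with at most $(5n)^T$ points. W.h.p.\ all $\|\Xi_j\|\le n$, so passing to the net changes each score by at most $1$. For a net point $d$, the number of $j$ with $|d^\top\Xi_j|\ge\tau_0\pm2$ is binomial with mean $qe^{-\tau_0^2/2+o(\log n)}=n^{3c+o(1)}p^*$. This mean is much larger than $T\log(5n)$. By Chernoff's bound, w.h.p.\ all these counts are within a factor $2$ of their means. The columns in $D_{t-1}$ change a count by at most $n^{2c}p^*$, which proves (I). For (II), w.h.p.\ $\xi_{1j}^2+\xi_{2j}^2\le3\log p$ for all $j$.
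\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
In all three parts $p^*\to\infty$; in (II) and (III) this follows from (\ref{growth}). Let $u^*$ be the contrast vector of the true partition, so that $|\ip{u^*}z|=(1-o(1))\sqrt n$ w.h.p. By Lemma~\ref{lem:gauss}, w.h.p.
\[
\|X_S^\top u\|=\mu\sqrt{|S\cap S^*|}\,|\ip uz|+o(\sqrt{np^*})
\]
uniformly over unit vectors $u$ and sets $S$ of size $p^*$. Suppose that $\|X_S^\top u\|\ge\|X_{S^*}^\top u^*\|$. Then $u$ is within $o(1)$ of $\pm z/\sqrt n$. W.h.p.\ all $|z^\top E_j|\le2\sqrt{n\log p}$ and all $\|E_j\|\le C\sqrt n$, so $\max_j|u^\top E_j|=o(\sqrt n)$. Hence the top $p^*$ features for $u$ are exactly $S^*$. This proves (I). It also shows that if $S_1=S^*$, then $ECR(\cC_2)=o(1)$ and $S_2=S^*$, so the algorithm stops with the right answer.

Next, suppose that the start satisfies $|\ip{u_1}z|\ge\epsilon\sqrt n$ w.h.p.\ for a fixed $\epsilon>0$. Since $\|\bar R-\mu z\|\le2\sqrt{n/p^*}$ w.h.p., we get $|u_1^\top\bar R|\ge\mu\epsilon\sqrt n/2$. Lemma~\ref{lem:rot} gives $\|v(u_1)\|_\infty\le3\sqrt{\log p}$, so $S_1=S^*$. It remains to check the supposition. We use the fact that w.h.p., uniformly over unit vectors $u$,
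\begin{equation}\label{energy}
\|X^\top u\|^2=\|E^\top u\|^2+\lambda\sqrt{np}\,\big(\ip uz^2/n+o(1)\big).
\end{equation}

(II) This is the first moment argument of~\cite{Banks}. We have $\PP(\chi^2_p\ge p+2\sqrt{px}+2x)\le e^{-x}$~\cite{LM}. So w.h.p.\ $\|E^\top u\|^2\le p+(2\sqrt{\log2}+o(1))\sqrt{np}$ for all the at most $2^n$ contrast vectors, while $\|E^\top u^*\|^2\ge p-o(\sqrt{np})$. Comparing $u_1$ with $u^*$ in (\ref{energy}) gives $\ip{u_1}z^2/n\ge1-2\sqrt{\log2}/\lambda-o(1)$.

(III) Passing to subsequences, assume $\lambda\to\lambda_0\in(1,\infty]$. Let $y$ be the leading unit eigenvector of $G$, signed so that $\alpha=\ip yz/\sqrt n\ge0$. Feldman~\cite[Theorem 1.2]{Feldman} proves the following for $n/p\to0$: if a rank one signal with singular value $(\sigma+o(1))(n/p)^{1/4}$, $\sigma>1$, is added to $E/\sqrt p$, then the cosine between the leading left singular vector and that of the signal tends to $\sqrt{1-\sigma^{-4}}$. Here $\sigma^2=\lambda_0$, so $\alpha^2\to1-\lambda_0^{-2}$. For $\lambda_0=\infty$ the same follows from (\ref{energy}) and Lemma~\ref{lem:gauss}.

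Given $z$, the law of $G$ is invariant under rotations of $\R^n$ that fix $z$. So $y=\alpha z/\sqrt n+\sqrt{1-\alpha^2}\,y'$ with $y'$ uniform on the unit sphere of $z^\perp$. The empirical distribution of the numbers $\sqrt nz_iy_i'$ tends to $\cN(0,1)$. Hence the signs of $y$ agree with $z$ on a fraction at least $\PP(\cN(0,1)<\alpha)-o(1)$ of the samples. This is bounded away from $1/2$, and $\bar z\to0$, so the supposition holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Consider the noise-only run $u_1,\dots,u_T$. Let $U$ be an $n\times T$ matrix with orthonormal columns whose span contains these vectors, chosen as a fixed measurable function of them. Under $\Q_0$ the $u_t$ and the columns of $U$ are blind, so by Lemma~\ref{lem:blind} they all satisfy (\ref{quiet}) w.h.p. We transfer this to the true law $\Q_{-1}$.

\emph{Step 1: the record of a run.} Under every $\Q_r$, let $\tau$ be uniform on $[\tau_0,\tau_0+1]$ and independent of everything else. Put
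\[
A=\{j:\max_{t\le T}|u_t^\top W_j|\ge\tau\},\qquad N=n^{5c}p^* .
\]
Call the run \emph{regular} if $|A|\le N$ and at least $s$ scores reach $\tau$ in every round. By Lemma~\ref{lem:counts} it is regular w.h.p.\ under $\Q_0$. The \emph{record} of a regular run is $(z,R,G,\omega,\tau,A,W_A)$.

A regular run selects only columns in $A$, so it coincides with the run on $W_A$ alone. Conversely, fix a set $A$ and a matrix $M$ with columns indexed by $A$. Suppose that the run $u_1,\dots,u_T$ on $M$ alone is regular and that each column of $M$ reaches $\tau$ in some round. By induction on $t$, the run on $W$ is regular with record ending in $(A,M)$ if and only if $W_A=M$ and
\begin{equation}\label{below}
|u_t^\top W_j|<\tau\quad\text{for all }t\le T,\ j\notin A .
\end{equation}
The set of such pairs $(A,M)$ does not depend on $r$. Given $(z,R,G,\omega,\tau)$, the record has the sub-probability density $f_r\Pi_r$ on this set under $\Q_r$. Here $f_r$ is the density of $W_A$ at $M$, and $\Pi_r$ is the probability of (\ref{below}) when $W_{A^c}$ is uniform with Gram matrix $\Gamma_r-MM^\top$. Bayes' formula and the Wishart density give
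\begin{equation}\label{density}
f_r=\text{const}\cdot\frac{\det(\Gamma_r-MM^\top)^{k/2}}{(\det\Gamma_r)^{(k+|A|)/2}},\qquad k=q-|A|-n-1,
\end{equation}
where the constant depends only on $n,q,|A|$. By (\ref{small}) and (\ref{blocks}), w.h.p.\ under $\Q_0$ both $\Gamma_r$ and $\Gamma_r-MM^\top$ are within $o(p)$ of $pI$, uniformly for bounded $r$.

\emph{Step 2: for fixed $r$, we have $\Pi_r\ge(1-o(1))\Pi_0$ w.h.p.\ under $\Q_0$.} Condition (\ref{below}) depends on $W_{A^c}$ only through $Y=U^\top W_{A^c}$; write it as $Y\in\mathcal K$. In the definition of $\Pi_r$, the matrix $Y$ is uniform with Gram matrix
\[
H_r=U^\top(\Gamma_r-MM^\top)U=H_0+rU^\top RR^\top U .
\]
Multiplication by $F=H_r^{1/2}H_0^{-1/2}$ carries the uniform law for $H_0$ to that for $H_r$. Under $\Q_0$ and given the record, $Y$ has the uniform law for $H_0$ conditioned on $\mathcal K$. Therefore
\[
\Pi_r/\Pi_0\ge\Q_0(FY\in\mathcal K\mid\text{record}),
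\]
and it suffices to show that $FY\in\mathcal K$ w.h.p.\ under $\Q_0$.

W.h.p.\ $H_0,H_r\succeq(p/2)I$, and on such matrices the square root is Lipschitz with constant $(2p)^{-1/2}$. With (\ref{quiet}) this gives $\|F-I\|\le C\|R^\top U\|^2/p\le CTp^*\tau_0^2/p$. By (\ref{blocks}) the columns of $Y$ have norm at most $C\sqrt n$. So $F$ changes each score by at most
\[
\eta=Cn^{1/2+c}p^*\log n/p .
\]
Thus $FY\in\mathcal K$ unless some score lies in $[\tau-\eta,\tau)$. By Lemma~\ref{lem:counts}, w.h.p.\ at most $N$ scores in the whole run reach $\tau_0-1$. The run does not depend on $\tau$. Hence this exception has probability at most $N\eta+o(1)$, and $N\eta\le Cn^{6c-1/2}\log n\to0$ by (\ref{small}).

\emph{Step 3: $\log f_r$ is almost linear in $r$.} Differentiating (\ref{density}) and using the Woodbury identity,
\[
\frac{d}{dr}\log f_r=\frac k2\big\|(I-M^\top\Gamma_r^{-1}M)^{-1/2}M^\top\Gamma_r^{-1}R\big\|_F^2-\frac{|A|}2\tr(R^\top\Gamma_r^{-1}R).
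\]
Also $\Gamma_r^{-1}R=G^{-1}R(I+rR^\top G^{-1}R)^{-1}$. Let $\delta=np^*/p$. By (\ref{small}) and (\ref{blocks}), w.h.p.\ $\tr(R^\top G^{-1}R)$ and $\|M^\top\Gamma_r^{-1}M\|$ are $O(\delta)$, uniformly for bounded $r$. So the derivative equals $(1+O(\delta))B_1-(1+O(\delta))B_2$, where
\[
B_1=\frac k2\|M^\top G^{-1}R\|_F^2,\qquad B_2=\frac{|A|}2\tr(R^\top G^{-1}R)\le CN\delta\le Cn^{5c}.
\]
We have $\delta B_2\le Cn^{5c-\nu_0/2}\to0$. With $\Delta=B_1-B_2$, it follows that for each fixed $r$, w.h.p.\ under $\Q_0$,
\begin{equation}\label{linear}
\log(f_r/f_0)=(1+o(1))\,r\Delta+o(1).
\end{equation}

\emph{Step 4: bounding $\Delta$.} The columns of $M$ are chosen adaptively, which makes $\Delta$ hard to estimate directly. We use a large positive $r$ instead. Fix $\epsilon,r>0$. By Step 2 and (\ref{linear}), up to an event of vanishing $\Q_0$-probability, $\Delta\ge\epsilon$ implies $f_r\Pi_r\ge e^{r\epsilon/2}f_0\Pi_0$. But $f_r\Pi_r$ has total mass at most one. Hence
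\[
\Q_0(\text{regular},\ \Delta\ge\epsilon)\le e^{-r\epsilon/2}+o(1).
\]
Since $r$ is arbitrary, $\Delta<\epsilon$ w.h.p.\ under $\Q_0$.

\emph{Step 5: return to the true law.} Apply Step 2 and (\ref{linear}) with $r=-1$. W.h.p.\ under $\Q_0$, the run is regular, every $u_t$ satisfies (\ref{quiet}), and $f_{-1}\Pi_{-1}\ge e^{-2\epsilon}f_0\Pi_0$. These are properties of the record. Integrating over the records that have them gives
\[
\Q_{-1}\big(\text{the run is regular and every }u_t\text{ satisfies (\ref{quiet})}\big)\ge e^{-2\epsilon}-o(1).
\]
As $\epsilon$ is arbitrary, this event holds w.h.p. On it, in every round at least $s$ noise features reach $\tau\ge\tau_0$ and no relevant feature does. By induction on $t$, the actual run of the scheme equals the noise-only run for $T$ rounds. The theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}
\begin{proof}
The algorithm is an alternating scheme of size $s=p^*$. By Theorem~\ref{thm:lower}, w.h.p.\ it agrees with its noise-only run for $T$ rounds, and all its partitions up to then have $ECR=1/2-o(1)$. It suffices to show that, under the true law, the noise-only run stops w.h.p.\ within an admissible number $T$ of rounds.

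\emph{Case (a): the run stops in round $2$.} Let $y_t=W_{S_1}^\top u_t\in\R^s$ for $t=1,2$. Splitting the samples by the signs of a column $W_j$ gives that column a score of at least $(\|W_j\|_1-|\one^\top W_j|)/\sqrt n$. W.h.p.\ this is $(1+o(1))\sqrt{2n/\pi}$ for all $j$. Since $\cC_2$ is optimal for $S_1$, we get $\|y_2\|^2\ge n/2$. By Lemma~\ref{lem:counts} (II), a feature $j\in S_1$ can therefore leave in round $2$ only if
\begin{equation}\label{leave}
\sqrt s\,|y_{2j}|/\|y_2\|\le\epsilon_n,\qquad\epsilon_n=\sqrt{8s\log p/n}\to0 .
\end{equation}
By Lemma~\ref{lem:counts}, w.h.p.\ all $|y_{1j}|$ lie in $[\tau_0,2\sqrt{\log p}]$. Then $e=y_1/\|y_1\|$ satisfies $se_j^2\ge1/C$ and $1-e_j^2\ge1/C$ for all $j$.

Condition on $(z,R,G,\omega)$ and $W^\top u_1$. Orthogonal maps of the coordinates in $S_1$ that fix $y_1$ preserve the conditional law of $W$. They also preserve $W_{S_1}W_{S_1}^\top$, and hence $u_2$. So $y_2/\|y_2\|=e\cos\vartheta+v\sin\vartheta$, where, given $\vartheta$, the vector $v$ is uniform on the unit sphere of $e^\perp$.

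The variable $\sqrt sv_j$ is distributed as $\sqrt{s(1-e_j^2)}$ times a coordinate of a uniform unit vector in $\R^{s-1}$. Its second moment is at most $2$. The probability that it falls in a given interval of length $l$ tends to zero with $l$, uniformly over intervals and over $s\ge3$. This is because the scaled coordinate has a continuous law for each $s\ge3$ and a Gaussian limit.

If $|\sin\vartheta|\ge\sqrt{\epsilon_n}$, then (\ref{leave}) confines $\sqrt sv_j$ to an interval of length $2\sqrt{\epsilon_n}$. Otherwise (\ref{leave}) forces $\sqrt s|v_j|\ge1/(C\sqrt{\epsilon_n})$. In both cases it has conditional probability $o(1)$, uniformly in $j$. By Markov's inequality, w.h.p.\ $|S_2\triangle S_1|<10^{-4}s$.

\emph{Cases (b) and (c).} For a contrast vector $u$, let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the ordered values of $(u^\top W_j)^2$, and let $\Phi(u)=a_{(1)}+\dots+a_{(s)}$. For fixed $u$ we have $W^\top u\sim\cN(0,I_q)$. The quantity $\sqrt{\Phi(u)}$ is a $1$-Lipschitz function of this vector. Its mean does not depend on $u$ and is at most $C\sqrt{s\log n}$. By Gaussian concentration and a union bound over $2^n$ partitions, w.h.p.\ every $\sqrt{\Phi(u)}$ is within $2\sqrt n$ of this mean. Hence
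\begin{equation}\label{range}
\max_u\Phi(u)-\min_u\Phi(u)\le C\big(\sqrt{ns\log n}+n\big).
\end{equation}

Let $h=\lceil10^{-5}s\rceil$ and define $\eta$ by $\eta^h=2^{-s}4^{-n}$, so that $\eta\ge e^{-C(1+n/s)}$. Fix $u$. Since $s=o(q)$, we have $\PP(a_{(s)}<1)\le e^{-q/C}$. Given $a_{(s)}=x\ge1$, the $s-1$ larger values are i.i.d.\ $\chi_1^2$ variables conditioned to exceed $x$. The hazard rate of $\chi^2_1$ is at most $1$ on $[1,\infty)$, so each of them lies below $x+\eta$ with probability at most $\eta$. Thus
\[
\PP(a_{(s-h)}-a_{(s)}\le\eta)\le2^s\eta^h+e^{-q/C}=4^{-n}+e^{-q/C}.
\]
As $q/n\to\infty$, w.h.p.\ $a_{(s-h)}-a_{(s)}>\eta$ for every partition.

Suppose that the run does not stop in round $t\ge2$. Then at least $2h$ features enter $S_t$. For $u=u_t$, every leaving feature has BCSS at most $a_{(s)}$ and every entering feature has BCSS at least $a_{(s)}$. At least $h$ of the entering features have BCSS at least $a_{(s-h)}$. Since $\cC_t$ is optimal for $S_{t-1}$,
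\[
\Phi(u_t)\ge\sum_{j\in S_{t-1}}a_j(\cC_t)+h\eta\ge\Phi(u_{t-1})+h\eta .
\]
By (\ref{range}), the run stops within $C\sqrt{\log n}\,e^{Cn/s}$ rounds. In case (b) this is $O(\sqrt{\log n})$, and Theorem~\ref{thm:lower} (I) applies. In case (c) it is $n^{o(1)}$, and Theorem~\ref{thm:lower} (II) applies.
\end{proof}

\end{document}
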